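\documentclass[11pt,onecolumn]{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\dy}{\mathcal{I}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A minimax analysis for fused Lasso $\ell_1$ reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fused Lasso is the standard convex method to estimate a piecewise constant signal in noise. Its fast rates require a minimum length condition on the pieces: without it, the squared error can be of order $\sigma^2\sqrt n$ for a signal of length $n$ with a single jump. Iterative $\ell_1$ reweighting is the usual remedy for the bias of $\ell_1$ penalties, but its statistical theory rests on restricted eigenvalue conditions, which fail here. We prove that reweighting removes the minimum length condition. If the slope of the penalty at the origin is doubled at each iteration, then $O(\log n)$ reweightings with the capped $\ell_1$, SCAD or clipped logarithmic penalty have risk $O(\sigma^2k\log^3 n)$ on every signal with $k$ pieces. A simple variant has risk $O(\sigma^2k\log n)$, which is the minimax rate for $3\le k\le n^{0.99}$. We also show that neither the increasing slope nor the logarithmic number of iterations can be dispensed with.
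\end{abstract}

\section{Introduction}
Iterative $\ell_1$ reweighting (IRL1) handles a concave penalty by solving a short sequence of weighted Lasso problems \cite{can08,zou08,zha10}. In regression, its known guarantees concern well-conditioned designs, on which the Lasso is already minimax up to a logarithm. Here we consider total variation denoising, where the Lasso loses a polynomial factor, and we prove that reweighting recovers this factor.

We first recall the estimation problem (Section \ref{sub:FL}) and the reweighting method (Section \ref{sub:RE}). Section \ref{sub:REV} describes what is known and what has remained open, and Section \ref{sub:CO} lists our results.

\subsection{Piecewise constant signals and the fused Lasso}\label{sub:FL}
We observe
\begin{equation}\label{model}
y=\xt+\xi\in\R^n,\qquad \xi\sim\mathcal N(0,\sigma^2 I),
\end{equation}
where $\xt$ consists of $k$ constant pieces of unknown positions and values. For $k\geq 3$, the minimax value of the risk $\E\|\widehat x-\xt\|_2^2$ has order $\sigma^2k\log(en/k)$ \cite{gao20}. It is attained by penalizing the number of jumps \cite{bir01}, a non-convex problem that is solved by dynamic programming.

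Let $D_jx=x_{j+1}-x_j$. The convex relaxation of that problem is
\begin{equation}\label{wfl}
\min_{x\in\R^n}\ \frac12\|y-x\|_2^2+\sum_{j=1}^{n-1}w_j|D_jx|
\end{equation}
with equal weights $w_j=\lambda$. It is known as total variation denoising \cite{rof92} or the fused Lasso \cite{tib05}. In the variables $D_jx$, it is a Lasso whose design is the triangular matrix of ones. Most adjacent columns of this matrix have correlation $1-O(1/n)$. For any weights $w_j\geq0$, problem \eqref{wfl} can be solved with $O(n)$ operations \cite{dav01,bar18}.

\subsection{Correcting the fused Lasso via reweighting}\label{sub:RE}
A single value of $\lambda$ has to serve two purposes. It must be of order $\sigma\sqrt n$ to flatten the noise on a long piece, and it must be small to preserve a short piece. Reweighting tries to do both by alternating the solution of \eqref{wfl} with the update
\begin{equation}\label{update}
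w_j=\lambda\,\varphi\big(|D_jx|/\varepsilon\big),
\end{equation}
where $\varphi$ is non-increasing and $\varphi(0)=1$. Large jumps are thus penalized less at the next iteration. The update linearizes a concave penalty whose slope at the origin is $\lambda$. Reweighted total variation was proposed and tested numerically in \cite{can08}, where the authors asked for results that quantify the improvement due to reweighting.

\subsection{Review of the literature and the minimum length problem}\label{sub:REV}
Risk bounds for the fused Lasso on piecewise constant signals are proved in \cite{dal17,lin17,gun20}. They reach the minimax order, exactly or up to logarithms, under a \emph{minimum length condition}: the pieces, or at least those that are local extrema, must have length of order $n/k$. The recent pointwise analysis \cite{cha24} keeps such a condition for the squared loss. The condition reflects a real defect, since Fan and Guan \cite{fan18} show that no tuning makes the fused Lasso minimax over all signals with $k$ pieces. They therefore turn to an $\ell_0$ penalty.

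Data-dependent weights in \eqref{wfl} appear in the local squeezing method of \cite{dav01}, and an adaptive fused Lasso is analyzed in \cite{rin09} under conditions on the jumps and on the lengths. Neither work gives a minimax bound over all signals with $k$ pieces.

The general theory of concave penalties does not give one either. The results in \cite{zha10,wan14,loh15} require restricted eigenvalues bounded away from zero. The oracle property in \cite{fan14} requires large coefficients and an initial estimate that is accurate in every coordinate. Moreover, there are ill-conditioned designs on which every separable penalty has local minima with a slow rate \cite{zwj17}.

As far as we know, it has thus remained open whether reweighting can remove the minimum length condition, or even improve the worst-case exponent of the fused Lasso.

\subsection{Contribution}\label{sub:CO}
We answer this question positively, with no assumption on the lengths of the pieces or on the sizes of the jumps. We use \eqref{update} with a slope $\lambda$ that doubles and a threshold $\varepsilon$ that halves at each iteration. This is a form of graduated non-convexity \cite{bla87}. It takes $O(\log n)$ iterations and does not need $k$.

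In Section \ref{sec:problem}, we prove the risk bound $O(\sigma^2k\log^3n)$ for a class of penalties that includes SCAD. The main step is to show that the weights can only change at the true jumps and at the vertices of certain convex hulls of the noise. In Section \ref{sec:variant}, we prove that a variant has risk $O(\sigma^2k\log n)$. In the same section, we show that the error stays of order $\sigma^2\sqrt n$ or more if the slope is fixed or decreasing, and that with our thresholds the variant needs order $\log n$ iterations.

\section{Problem statement and theoretical analysis}\label{sec:problem}
We consider model \eqref{model} with $n\geq2$ and known $\sigma>0$, and we set
\begin{equation}\label{schedule}
\tau=4\sigma\sqrt{\log n},\qquad \mu=4\tau^2,\qquad \lambda_t=2^t\tau,\qquad \varepsilon_t=\mu/\lambda_t,\qquad T=\lceil 2\log_2n\rceil .
\end{equation}
We call $\varphi:[0,\infty)\to[0,1]$ \emph{admissible} if it is non-increasing, equals $1$ on $[0,1]$, and satisfies $\kappa:=\sup_u u\varphi(u)<\infty$. The function $g(u)=\int_0^u\varphi$ is then concave. Iteration $t$ of Algorithm \ref{alg1} is one IRL1 step for the penalty $\mu\sum_jg(|D_jx|/\varepsilon_t)$.

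\begin{algorithm}
\caption{Fused Lasso IRL1}\label{alg1}
\begin{algorithmic}[1]
\STATE Initialize: $x(-1)=0$
\FOR{$t=0,\dots,T$}
\STATE $w_j(t)=\lambda_t\,\varphi\big(|D_jx(t-1)|/\varepsilon_t\big)$ for $j=1,\dots,n-1$
\STATE $x(t)=$ the solution of \eqref{wfl} with weights $w(t)$
\ENDFOR
\STATE Return $x(T)$
\end{algorithmic}
\end{algorithm}

We use the following notation. The \emph{interval} $(a,b]$ is the set $\{a+1,\dots,b\}$, and its \emph{inner positions} are the integers $a<j<b$. The \emph{pieces} are the maximal intervals on which $\xt$ is constant. The sum of a vector $u$ over $I=(a,b]$ is written $u(I)$ or $u(a,b]$, and $\Xi_j=\xi(0,j]$. A set $A\subseteq\{1,\dots,n-1\}$ of positions cuts $(0,n]$ into intervals, called its \emph{cells}. We denote by $P_A$ the orthogonal projector that averages on each cell. The letters $C,c$ denote positive absolute constants. By rescaling, we take $\sigma=1$ in all proofs.

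A vector $x$ solves \eqref{wfl} if and only if the partial sums $z_j=\sum_{i\leq j}(x_i-y_i)$ satisfy
\begin{equation}\label{kkt}
z_0=z_n=0,\qquad |z_j|\leq w_j,\qquad z_j=w_j\,\mathrm{sign}(D_jx)\ \text{ if } D_jx\neq0 .
\end{equation}
These are the taut string conditions \cite{dav01}. In particular, $z_j<0$ implies $D_jx\leq0$, and $z_j>0$ implies $D_jx\geq 0$. The entries of $x$ lie between $\min_i y_i$ and $\max_i y_i$, because clipping does not increase the objective.

Let $\good$ be the event that $|\xi(I)|\leq\tau\sqrt{|I|}$ for all intervals $I$. A union bound gives $\PP(\good^c)\leq 2n^{-6}$. On $\good$,
\begin{equation}\label{noise}
|\xi(I)|\leq s|I|+\frac{\tau^2}{4s}\qquad\text{for all intervals $I$ and all } s>0 .
\end{equation}

\subsection{Convex hull perspective}\label{sub:hull}
The weights depend on the noise in a complicated way. The next lemma locates the large false jumps whatever the weights are.

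\begin{lemma}\label{lem:hull}
Assume $\good$. Let $x$ solve \eqref{wfl} with weights in $[0,\lambda]$, and let $\delta=x-\xt$. Let $j$ be an inner position of a piece $(a,b]$. Suppose that $w_j=\lambda$ and $\delta_j>s>\delta_{j+1}$ for some $s>\tau^2/\lambda$. Then:
\begin{itemize}
\item[(i)] $\delta>s$ on $(a,j]$, and $z_i<0$ for $a\leq i\leq j$;
\item[(ii)] $j$ is the unique maximizer of $\Xi_i-si$ over $a\leq i\leq b$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $D_jx<0$, we have $z_j=-\lambda$. Suppose that $a\leq i<j$ and $\delta>s$ on $(i,j]$, which is true for $i=j-1$. By \eqref{noise},
$$z_i=z_j-\delta(i,j]+\xi(i,j]\leq-\lambda+\tau^2/(4s)<0 .$$
If $i>a$, this gives $\delta_i\geq\delta_{i+1}>s$. Claim (i) follows by induction.

For (ii), note that $z_i+\lambda\geq0$ for all $i$. If $a\leq i<j$, then
$$\xi(i,j]=\delta(i,j]+z_i+\lambda>s(j-i).$$
Let $i_1$ be the first position in $(j,b]$ with $z_{i_1}\geq0$, or $i_1=b$ if there is none. Then $\delta$ is non-increasing on $(j,i_1]$, so it is smaller than $s$ there. For $j<i\leq i_1$,
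$$\xi(j,i]=\delta(j,i]-(z_i+\lambda)<s(i-j)-(z_i+\lambda)\leq s(i-j).$$
If $i_1<i\leq b$, then $\xi(j,i_1]<s(i_1-j)-\lambda$, while $\xi(i_1,i]\leq s(i-i_1)+\lambda/4$ by \eqref{noise}. Hence $\xi(j,i]<s(i-j)$ in this case too.
\end{proof}

Call an inner position $j$ of a piece \emph{exceptional} if
$$w_j=\lambda,\qquad D_jx\neq0,\qquad \max\{|\delta_j|,|\delta_{j+1}|\}>\tau^2/\lambda .$$
For such a position there are a sign $\varsigma\in\{\pm1\}$ and a level $s>\tau^2/\lambda$ with
$$\varsigma\delta_j>s>\varsigma\delta_{j+1}\quad(\text{\emph{left type}})\qquad\text{or}\qquad \varsigma\delta_j<s<\varsigma\delta_{j+1}\quad(\text{\emph{right type}}).$$
The problem and the event $\good$ are invariant under a change of sign and under reversal of the indices, so Lemma \ref{lem:hull} covers all four cases. On $\good$, every exceptional position is therefore a vertex of the greatest convex minorant or of the least concave majorant of $(\Xi_i)_{a\leq i\leq b}$.

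Let $V$ consist of the jumps of $\xt$ and of all these inner vertices, over all pieces. Let $K=|V|+1$. The set $V$ does not depend on the algorithm, and it is small by a classical result.

\begin{theorem}[\cite{spa54}]\label{theo:SA}
The greatest convex minorant of a random walk with $m$ independent, identically distributed, continuous increments has on average $H_m=\sum_{i=1}^m1/i$ linear faces.
\end{theorem}

Since $H_m\leq\log(em)$, concavity of the logarithm gives
\begin{equation}\label{EK}
\E K\leq2k\log(en/k).
\end{equation}

\subsection{Biconvex descent}\label{sub:bic}
We now state our first result.

\begin{theorem}\label{theo:main}
Let $\varphi$ be admissible. For every $\xt\in\R^n$ with $k$ pieces, Algorithm \ref{alg1} satisfies
$$\E\|x(T)-\xt\|_2^2\leq C\kappa\,\sigma^2k\log(en/k)\log^2n .$$
\end{theorem}

Three common choices of $\varphi$ are admissible.

a) The capped $\ell_1$ penalty \cite{zha10} has $\varphi=\one_{[0,1]}$ and $\kappa=1$.

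b) The SCAD penalty \cite{fan01} with parameter $a>2$ has $\varphi(u)=\min\{1,(a-u)_+/(a-1)\}$ and $\kappa\leq a$.

c) The clipped logarithm has $\varphi(u)=1/\max\{u,1\}$ and $\kappa=1$. Its weights $\mu/\max\{|D_jx|,\varepsilon_t\}$ are those of \cite{can08}, with a maximum in place of the sum.

\begin{proof}
We work on $\good$ until the last paragraph, and we write $P=P_V$.

We first show by induction that $w_j(t)=\lambda_t$ for all $j\notin V$. This is clear for $t=0$. Suppose that it holds at time $t$. No position outside $V$ is exceptional. Hence, on each cell of $V$, either $x(t)$ is constant or all its entries are within $\tau^2/\lambda_t$ of the value of $\xt$ on that cell. In both cases the oscillation of $x(t)$ on the cell is at most $2\tau^2/\lambda_t=\varepsilon_{t+1}$. Since $\varphi=1$ on $[0,1]$, the claim holds at time $t+1$. We also obtain, for $0\leq t\leq T$ and all $j$,
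\begin{equation}\label{close}
\|x(t)-Px(t)\|_\infty\leq\varepsilon_t/2,\qquad |D_j(x(t)-Px(t))|\leq\varepsilon_t .
\end{equation}

Next we use the representation of IRL1 as alternating minimization of a biconvex functional \cite{zha10,fos18}, which we restrict to $V$. Let $h(v)=\sup_{u\geq0}\{g(u)-vu\}$. Then $\min_{v\in[0,1]}\{vu+h(v)\}=g(u)$, and the minimum is attained at $v=\varphi(u)$. For $v\in[0,1]^V$, define
$$\fun_t(x,v)=\frac12\|P(y-x)\|_2^2+\mu\sum_{j\in V}\Big[v_j\frac{|D_jx|}{\varepsilon_t}+h(v_j)\Big],\qquad E_t=\min_v\fun_t(x(t),v).$$
The vector $v(t)=(w_j(t)/\lambda_t)_{j\in V}$ minimizes $\fun_t(x(t-1),\cdot)$.

The update of $x$ is an approximate descent step for $\fun_t$. To see this, let $t\geq1$, $x=x(t)$ and $x'=x(t-1)$, and let $z$ be associated with $x$. Convexity and summation by parts give
$$\frac12\|P(y-x')\|_2^2-\frac12\|P(y-x)\|_2^2\geq\langle x-y,P(x'-x)\rangle=-\sum_{j\in V}z_jD_jP(x'-x).$$
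By \eqref{close}, removing $P$ from the last sum changes each term by at most $\lambda_t(\varepsilon_{t-1}+\varepsilon_t)=3\mu$. By \eqref{kkt}, $-z_jD_j(x'-x)\geq w_j(t)(|D_jx|-|D_jx'|)$. Therefore
$$\fun_t(x(t),v(t))\leq\fun_t(x(t-1),v(t))+3\mu K .$$
Since $g(2u)-g(u)\leq u\varphi(u)\leq\kappa$, we also have $\fun_t(x(t-1),v(t))\leq E_{t-1}+\kappa\mu K$. Summing over $t$,
\begin{equation}\label{descent}
E_T\leq E_0+(\kappa+3)\mu KT .
\end{equation}

Let $r_t=\|P(y-x(t))\|_2$. The sum of $y-x(0)$ on any interval has modulus at most $2\tau$, so $r_0^2\leq4\tau^2K$. The function $g$ is non-decreasing and $1$-Lipschitz, and $\varepsilon_T\leq\varepsilon_0$. Using \eqref{close} and $\|Du\|_2\leq 2\|u\|_2$, we get
\begin{align*}
\mu\sum_{j\in V}\Big[g\Big(\frac{|D_jx(0)|}{\varepsilon_0}\Big)-g\Big(\frac{|D_jx(T)|}{\varepsilon_T}\Big)\Big]
&\leq\tau\sum_{j\in V}|D_j(x(0)-x(T))|\\
&\leq2\mu K+2\tau\sqrt K(r_0+r_T).
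\end{align*}
With \eqref{descent}, this yields $\frac12r_T^2\leq C\kappa\tau^2KT+2\tau\sqrt K\,r_T$, and hence $r_T^2\leq C\kappa\tau^2KT$. Since $P\xt=\xt$ and $\|P\xi\|_2^2\leq\tau^2K$,
$$\|x(T)-\xt\|_2\leq\sqrt n\,\varepsilon_T+r_T+\tau\sqrt K\leq C\tau\sqrt{\kappa KT}.$$
By \eqref{EK}, the contribution of $\good$ to the risk has the stated order.

On $\good^c$ we use $\|x(T)-y\|_\infty\leq2\lambda_T\leq4n^2\tau$, which gives $\|x(T)-\xt\|_2^2\leq32n^5\tau^2+2\|\xi\|_2^2$. Since $\PP(\good^c)\leq2n^{-6}$, this event contributes at most $C\tau^2$.
\end{proof}

\section{A simple variant with the minimax rate}\label{sec:variant}
The proof above charges $\tau^2$ for each element of $V$ at each iteration, which costs two logarithms. Both can be removed for penalty a) after two small changes. A weight that has been set to zero stays zero, and the output is the least squares fit on the selected jumps. This gives Algorithm \ref{alg2}. We say that a position is \emph{released} when it enters $A$.

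\begin{algorithm}
\caption{Fused Lasso IRL1 with memory}\label{alg2}
\begin{algorithmic}[1]
\STATE Initialize: $A=\emptyset$
\FOR{$t=0,\dots,T$}
\STATE $w_j(t)=0$ if $j\in A$, and $w_j(t)=\lambda_t$ otherwise
\STATE $x(t)=$ the solution of \eqref{wfl} with weights $w(t)$
\STATE $A\leftarrow A\cup\{j:|D_jx(t)|>\varepsilon_{t+1}\}$
\ENDFOR
\STATE Return $\widehat x=P_Ay$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo:minimax}
For every $\xt\in\R^n$ with $k$ pieces, Algorithm \ref{alg2} satisfies
$$\E\|\widehat x-\xt\|_2^2\leq C\sigma^2k\log n .$$
\end{theorem}

The algorithm takes $O(n\log n)$ operations. It also applies to a signal on any connected graph with $n$ vertices. If the signal changes across $s$ edges, then it has at most $2s+1$ pieces in depth-first order \cite{pad18}. Running Algorithm \ref{alg2} in that order gives risk $O(\sigma^2(s+1)\log n)$.

From now on, $A$ denotes the final set. We bound separately the two terms of
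\begin{equation}\label{split}
\|\widehat x-\xt\|_2^2=\|P_A\xi\|_2^2+\|\xt-P_A\xt\|_2^2 .
\end{equation}
For both we need the first and second order Stein formulas.

\begin{theorem}[\cite{ste81,bel21}]\label{theo:stein}
Let $\xi$ be standard Gaussian in $\R^m$, and let $\Psi:\R^m\to\R^m$ be Lipschitz, with Jacobian $\nabla\Psi$. Then, with $\Psi$ evaluated at $\xi$,
$$\E\langle\xi,\Psi\rangle=\E\,\tr\nabla\Psi,\qquad \E\big(\langle\xi,\Psi\rangle-\tr\nabla\Psi\big)^2=\E\|\Psi\|_2^2+\E\,\tr\big((\nabla\Psi)^2\big).$$
\end{theorem}

We apply them to isotonic regression, that is, to the Euclidean projection on non-decreasing vectors. Its values are the slopes of the greatest convex minorant of the partial sums. Almost everywhere, its Jacobian is the orthogonal projector that averages on the faces of this minorant \cite{mey00}. In particular, Theorems \ref{theo:SA} and \ref{theo:stein} show that the faces $F$ of the minorant of $\Xi$ on a piece of length $m$ satisfy
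\begin{equation}\label{faces}
\E\sum_F\xi(F)^2/|F|=H_m .
\end{equation}
The same holds for the concave majorant.

\subsection{The variance}

\begin{lemma}\label{lem:var}
$\E\big[\one_\good\|P_A\xi\|_2^2\big]\leq Ck\tau^2$.
\end{lemma}
\begin{proof}
Adding the jumps of $\xt$ to $A$ can only increase $\|P_A\xi\|_2$. It is therefore enough to fix a piece $(a,b]$ and to bound the sum of $\xi(I)^2/|I|$ over the intervals $I$ into which $A$ cuts it. We work on $\good$.

Let $j\in A$ be an inner position of the piece, released at iteration $t(j)$. It is exceptional at that iteration, because $\varepsilon_{t+1}=2\tau^2/\lambda_t$. Fix a type, a sign and a level $s_j$ for it. Suppose that the type is left. Lemma \ref{lem:hull}(ii) gives $s_j(j-a)<|\xi(a,j]|\leq\tau\sqrt{j-a}$, so that
\begin{equation}\label{near}
s_j<\frac{\tau}{\sqrt{j-a}},\qquad \tau\sqrt{j-a}<\frac{\tau^2}{s_j}<\lambda_{t(j)} .
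\end{equation}
A position $i$ has $z_i=0$ at all iterations after its release. By Lemma \ref{lem:hull}(i), no position of $[a,j]$ was released before $t(j)$. The mirror statements hold for the right type.

Now let $j<j'$ be consecutive elements of $A$ inside the piece. It cannot happen that $j$ is of right type and $j'$ of left type. Indeed, we would have $t(j)=t(j')$. By Lemma \ref{lem:hull}(i), both signs would equal the sign $\varsigma$ of $\delta_{j+1}$, and we would get both $s_{j'}<\varsigma\delta_j<s_j$ and $s_j<\varsigma\delta_{j'+1}<s_{j'}$.

Hence at most one consecutive pair has different types. Its interval and the two end intervals contribute at most $3\tau^2$. By symmetry, it remains to treat the pairs of left type, for which $t(j)\geq t(j')$.

If $t(j)=t(j')$, both signs equal that of $\delta_{a+1}$. Then $j$ and $j'$ are vertices of the same minorant or majorant, and $(j,j']$ is a union of its faces. By the Cauchy--Schwarz inequality and \eqref{faces}, all such pairs together contribute at most $2H_n$ in expectation.

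If $t:=t(j)>t(j')$, assume without loss of generality that the sign of $j$ is positive. At iteration $t$ we have $z_j=-\lambda_t$ and $z_{j'}=0$. Let $i\in(j,j']$ be the first position with $z_i\geq0$. Then $\delta<s_j$ on $(j,i]$, and \eqref{near} gives
$$2\tau\sqrt{j'-a}<2\lambda_{t(j')}\leq\lambda_t\leq\delta(j,i]-\xi(j,i]\leq\frac{\tau(j'-j)}{\sqrt{j-a}}+\tau\sqrt{j'-a}.$$
Thus $j'-j>j-a$. Define $r$ by $2^{r-1}<j'-a\leq2^r$. Different pairs of this kind have different values of $r$, and
$$\frac{\xi(j,j']^2}{j'-j}\leq16\cdot2^{-r}\max_{a<i\leq\min\{b,\,a+2^r\}}\xi(a,i]^2 .$$
For each fixed $r$, the right side has expectation at most $64$ by Doob's inequality. There are $O(\log n)$ values of $r$, so the piece contributes at most $C\tau^2$.
\end{proof}

\subsection{The bias}
For an interval $J$, let $\Var(J)=\min_{\beta\in\R}\sum_{i\in J}(\xt_i-\beta)^2$. The second term of \eqref{split} is the sum of $\Var(J)$ over the cells $J$ of $A$.

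We measure how visible the jumps in $J$ are by a deterministic quantity. Let $u^\Lambda$ solve \eqref{wfl} on $J$, with the noiseless data $(\xt_i)_{i\in J}$ and equal weights $\Lambda$. Set
$$S(J)=\max_{\Lambda\geq0}\ \Lambda\|Du^\Lambda\|_\infty .$$
The maximum exists, because $u^\Lambda$ is continuous in $\Lambda$ and is a constant vector for large $\Lambda$. The next two lemmas show that $\Var(J)$ is small when $S(J)$ is small, and that $J$ is likely to be cut when $S(J)$ is large.

\begin{lemma}\label{lem:path}
If $\xt$ has $m$ jumps at inner positions of $J$, then $\Var(J)\leq12\,m\,S(J)$.
\end{lemma}
\begin{proof}
The optimal value of the problem grows from $0$ to $\Var(J)/2$, with derivative $\|Du^\Lambda\|_1$. Hence
$$\Var(J)=2\int_0^\infty\|Du^\Lambda\|_1\,d\Lambda .$$

As $\Lambda$ grows, the maximal constant blocks of $u^\Lambda$ merge and never split \cite{fri07}. We recall the reason. Let $s_-,s_+$ be the signs of the steps at the left and right ends of a block $B$, taken to be zero at the ends of $J$. Let the value on $B$ move with speed $(s_+-s_-)/|B|$. Every partial sum $z_j$ then moves with speed at most $1$, so \eqref{kkt} is preserved until some step vanishes. At that point we merge the blocks concerned and continue.

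There are $m$ pairs of adjacent blocks at $\Lambda=0$. At most $m$ new blocks are ever formed, and each creates at most two new pairs. So at most $3m$ pairs occur along the path. During the lifetime $[\Lambda_1,\Lambda_2]$ of a pair, the modulus of the step between its blocks is affine in $\Lambda$. Its integral equals $\Lambda_2-\Lambda_1$ times its value at the midpoint, and this value is at most $2S(J)/(\Lambda_1+\Lambda_2)$. Each pair thus contributes at most $2S(J)$ to the integral.
\end{proof}

We call $J$ \emph{uncut} if $A$ contains none of its inner positions.

\begin{lemma}\label{lem:detect}
If $S(J)=R\tau^2$ with $R>32$, then $\PP(\good\cap\{J\text{ is uncut}\})\leq C/R^2$.
\end{lemma}
\begin{proof}
We have $\|x(0)-y\|_\infty\leq2\tau$ and $\varepsilon_1=2\tau$. Therefore
\begin{equation}\label{bigjumps}
|D_j\xt|\leq6\tau+2\|\xi\|_\infty\qquad\text{for all } j\notin A .
\end{equation}
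We may thus assume that all jumps of $\xt$ in $J=(a,b]$ have modulus at most $8\tau$, since otherwise the event is empty.

\emph{Step 1: a corner in the partial sums of the signal.} Choose $\Lambda$ and a position $p$ that attain $S(J)$. Write $u=u^\Lambda$ and $\zeta_j=\sum_{a<i\leq j}(u_i-\xt_i)$. By symmetry, assume $d:=D_pu>0$. Then $\zeta_p=\Lambda$ and $d\Lambda=R\tau^2$.

Let $a'<p<b'$ be the positions of $[a,b]$ nearest to $p$ on each side at which $\zeta\leq0$. Then $u$ is non-decreasing on $(a',b']$. Put $\bar u=(u_p+u_{p+1})/2$. For $a'\leq j\leq b'$ we get
\begin{equation}\label{corner}
\xt(0,j]-\xt(0,p]-\bar u(j-p)\geq\frac d2|j-p|+\Lambda-\zeta_j ,
\end{equation}
where $\Lambda-\zeta_j\geq0$. Taking $j=p\pm1$ shows that $d\leq D_p\xt\leq8\tau$, hence $\Lambda>4\tau$. Also $\Lambda=\zeta_p\leq8\tau n^2\leq 8\lambda_T$, because $u$ stays within the range of $\xt$ on $J$. So there is $t\in\{0,\dots,T\}$ with
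$$\Lambda/8\leq\lambda_t<\Lambda/4 .$$

Let $W=(\bar u-d/4,\bar u+d/4)$ and $G^s_j=y(0,j]-sj$. By \eqref{corner}, for $s\in W$ and $a'\leq j\leq b'$,
\begin{equation}\label{corner2}
G^s_j-G^s_p\geq\frac d4|j-p|+\Xi_j-\Xi_p+\Lambda-\zeta_j .
\end{equation}
Let $q$ be the isotonic regression of $(y_i)_{a'<i\leq b'}$, and let $N$ be the number of its distinct values in $W$. If $s$ is not a value of $q$, then $G^s$ has a unique minimizer $j(s)$ on $[a',b']$, and $q_i>s$ exactly when $i>j(s)$. Hence $j(s)$ equals one position $j^\star$ for all $s$ in an open interval $W'\subseteq W$ of length at least $d/(2N+2)$.

\emph{Step 2: if $J$ is uncut, then $N$ is large.} Assume that $\good$ holds and $J$ is uncut. Let $x=x(t)$, with partial sums $z$ as in \eqref{kkt}, and let $s\in W'$. By \eqref{corner2} and \eqref{noise}, for $j\in\{a',b'\}$,
$$G^s_j-G^s_{j^\star}\geq G^s_j-G^s_p\geq\Lambda-\tau^2/d>\Lambda/2>2\lambda_t .$$
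Put $L_j=G^s_j+z_j=\sum_{i\leq j}(x_i-s)$. Since $|z_j|\leq\lambda_t$, both $L_{a'}$ and $L_{b'}$ exceed $L_{j^\star}$. The first minimizer $j$ of $L$ on $[a',b']$ is therefore an inner position of $J$, and $x_j<s\leq x_{j+1}$. Its weight is $\lambda_t$, so $z_j=\lambda_t$ and
$$L_j=G^s_j+\lambda_t\geq G^s_{j^\star}+\lambda_t\geq L_{j^\star}.$$
Thus $j^\star$ is also an interior minimizer of $L$, which gives $x_{j^\star}\leq s\leq x_{j^\star+1}$. This holds for all $s\in W'$, and $j^\star$ is not released. Consequently
$$\frac d{2N+2}\leq D_{j^\star}x\leq\frac{2\tau^2}{\lambda_t}\leq\frac{16\tau^2}\Lambda,\qquad\text{that is,}\qquad N+1\geq\frac R{32}.$$

\emph{Step 3: $N$ has a bounded second moment.} The quantities $a',b',p,d,W$ are deterministic, and we no longer assume $\good$. For $a'<i\leq b'$, define
$$\Psi_i=\int_W\big(\one\{q_i>s\}-\one\{i>p\}\big)\,ds .$$
Up to a constant vector, $\Psi$ is $q$ clipped to $W$. It is Lipschitz in $\xi$, and almost everywhere $\nabla\Psi$ is an orthogonal projector of rank $N$. Moreover,
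$$\langle\xi,\Psi\rangle=\int_W(\Xi_p-\Xi_{j(s)})\,ds,\qquad \|\Psi\|_2^2\leq\|\Psi\|_\infty\|\Psi\|_1\leq\frac d2\int_W|j(s)-p|\,ds .$$
Let $M=\max_j\{\Xi_p-\Xi_j-\frac d8|j-p|\}$. Since $G^s_{j(s)}\leq G^s_p$, inequality \eqref{corner2} gives
$$\frac d4|j(s)-p|\leq\Xi_p-\Xi_{j(s)},\qquad\text{and hence}\qquad \Xi_p-\Xi_{j(s)}\leq2M .$$
It follows that $0\leq\langle\xi,\Psi\rangle\leq dM$ and $\|\Psi\|_2^2\leq2dM$.

The maximal inequality for the exponential martingale, applied on each side of $p$, gives $\PP(dM>v)\leq2e^{-v/4}$. Thus $\E\,dM\leq8$ and $\E(dM)^2\leq64$. By Theorem \ref{theo:stein}, $\E N\leq8$ and $\E(\langle\xi,\Psi\rangle-N)^2\leq16+8$. Hence $\E(N+1)^2\leq14^2$. Step 2 and Markov's inequality complete the proof.
\end{proof}

The cells of $A$ are random, while Lemma \ref{lem:detect} concerns a fixed interval. A union bound would lose a logarithm, so we use an expansion of Haar type instead. Let $\dy$ be the family of intervals $(m2^r,(m+2)2^r]\subseteq(0,n]$ with integers $m,r\geq0$, and call $r$ the \emph{scale}. For $I\in\dy$, let $\psi_I$ equal $-2^{-r/2}$ on the left half of $I$, $2^{-r/2}$ on the right half, and zero elsewhere. Put $c_I=\langle\psi_I,\xt\rangle$. The following norm equivalence is of a standard kind, and we prove it for completeness.

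\begin{lemma}\label{lem:haar}
For every interval $J$,
$$c\,\Var(J)\leq\sum_{I\in\dy,\ I\subseteq J}c_I^2\leq C\,\Var(J).$$
Moreover, if no member of a subfamily of $\dy$ contains another, then each index lies in at most four members.
\end{lemma}
\begin{proof}
Let $I,I'$ have scales $r\leq r'$. Then $\psi_{I'}$ is constant on each half of $I$. So $\langle\psi_I,\psi_{I'}\rangle$ vanishes unless the midpoint of $I$ is the midpoint or an endpoint of $I'$, and its modulus is at most $2\cdot2^{-(r'-r)/2}$. The block $(r,r')$ of the Gram matrix has at most three non-zero entries in each row and column, so its norm is at most $6\cdot2^{-(r'-r)/2}$. The Gram matrix is therefore bounded, and $\sum_I\langle\psi_I,f\rangle^2\leq C\|f\|_2^2$ for all $f$. Taking $f=(\xt-\beta)\one_J$ proves the upper bound.

For the lower bound, call $(m2^r,(m+1)2^r]$ an $r$-block. Let $J_r$ be the union of the $r$-blocks contained in $J$, and let $\bar r$ be the largest $r$ with $J_r\neq\emptyset$. Then $|J\setminus J_{r+1}|\leq2^{r+2}$, and $J_{\bar r}$ consists of at most two blocks. Let $\gamma_r^2$ be the sum of $c_I^2$ over the $I\subseteq J$ of scale $r$. The means of $\xt$ on two adjacent $r$-blocks in $J$ differ by at most $2^{-r/2}\gamma_r$.

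For $r\leq\bar r$, let $f_r$ assign to each $i\in J$ the mean of $\xt$ on the nearest $r$-block in $J$. Let $f_{\bar r+1}$ be constant and equal to the mean on the first $\bar r$-block in $J$. Note that $f_0=\xt$ on $J$. Write $f_r-f_{r+1}=f_r'+f_r''$, with $f_r'$ supported on $J_{r+1}$ and $f_r''$ on $J\setminus J_{r+1}$.

The vector $f_r'$ is constant on $r$-blocks and sums to zero on $(r+1)$-blocks. Hence the $f_r'$ are mutually orthogonal, and $\|f_r'\|_2\leq\gamma_r$. On $J\setminus J_{r+1}$, the values of $f_r$ and $f_{r+1}$ are averages of the means on at most three consecutive $r$-blocks in $J$. Hence $\|f_r''\|_\infty\leq2\cdot2^{-r/2}\gamma_r$, and $|\langle f_r'',f_{r'}''\rangle|\leq16\cdot2^{-|r-r'|/2}\gamma_r\gamma_{r'}$. We conclude that $\Var(J)\leq\|f_0-f_{\bar r+1}\|_2^2\leq C\sum_r\gamma_r^2$.

For the last claim, consider the members that contain a given index. At most two have the largest scale; let $I'$ be one of them. A member of smaller scale meets $I'$ and is not contained in it, so its midpoint is an endpoint of $I'$. Intervals with the same midpoint are nested. There are thus at most two members of smaller scale.
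\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:minimax}]
For $R>0$, let $\dy_R=\{I\in\dy:S(I)\leq R\tau^2\}$. Every member of $\dy_R$ is contained in a maximal one. By Lemma \ref{lem:haar}, each jump of $\xt$ is an inner position of at most four maximal members. Lemmas \ref{lem:haar} and \ref{lem:path} give
$$\sum_{I\in\dy_R}c_I^2\leq C\sum_{J\text{ maximal in }\dy_R}\Var(J)\leq CRk\tau^2 .$$
Applying the lower bound of Lemma \ref{lem:haar} to each cell of $A$, we get
$$\|\xt-P_A\xt\|_2^2\leq C\sum_{I\in\dy}c_I^2\,\one\{I\text{ is uncut}\}.$$
Split $\dy$ into $\dy_{32}$ and the sets $\dy_{2^{l+1}}\setminus\dy_{2^l}$ with $l\geq5$. By Lemma \ref{lem:detect},
$$\E\big[\one_\good\|\xt-P_A\xt\|_2^2\big]\leq Ck\tau^2\Big(32+\sum_{l\geq5}2^{l+1}4^{-l}\Big)\leq Ck\tau^2 .$$
Together with \eqref{split} and Lemma \ref{lem:var}, this bounds the contribution of $\good$.

By \eqref{split} and \eqref{bigjumps}, the loss never exceeds $\|\xi\|_2^2+nk^2(6\tau+2\|\xi\|_\infty)^2$. The Cauchy--Schwarz inequality and $\PP(\good^c)\leq2n^{-6}$ show that $\good^c$ contributes at most $C\tau^2$.
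\end{proof}

\subsection{Role of the schedule}
We finally consider other schedules. A \emph{reweighting scheme} starts from $x(-1)=0$ and has any number $T+1$ of iterations, with any slopes $\lambda_0,\dots,\lambda_T>0$. At iteration $t$, it solves \eqref{wfl} with weights in $[0,\lambda_t]$ such that $w_j(t)=\lambda_t$ whenever $D_jx(t-1)=0$.

\begin{proposition}\label{prop:lower}
In each of the following cases, there is a signal with two pieces for which the stated bound holds with probability tending to one as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\lambda_0\geq\dots\geq\lambda_T$, then $\|x(T)-\xt\|_2^2\geq c\sigma^2\sqrt n$, even if all parameters depend on the data.
\item[(ii)] Let $T$ and the slopes be deterministic, and let $w_j(t+1)=\lambda_{t+1}$ whenever $|D_jx(t)|\leq\tau^2/\lambda_t$. If $\rho:=n^{1/(5T+10)}\geq4$, then $\|x(T)-\xt\|_2^2\geq c\rho\,\sigma^2\log n$. The same bound holds for Algorithm \ref{alg2} with these slopes and any thresholds $\varepsilon_{t+1}\geq\tau^2/\lambda_t$.
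\end{itemize}
\end{proposition}

Part (i) covers the fused Lasso, for which a bound of this kind appears in \cite{fan18}. It also covers IRL1 with a fixed penalty started from zero, and the usual path with decreasing $\lambda$. By part (ii), a risk of order $\sigma^2\log n$ with these thresholds requires $T\geq c\log n$.

\begin{proof}
Let $\delta=x(T)-\xt$. Suppose first that $\lambda_T\leq2n^{1/4}$. Take $\lfloor n/\ell\rfloor$ disjoint intervals $I$ of length $\ell=\lceil\sqrt n\rceil$. By \eqref{kkt}, $|\delta(I)|\geq|\xi(I)|-4\sqrt\ell$. For any signal, the law of large numbers then gives, with probability tending to one,
\begin{equation}\label{overfit}
\|\delta\|_2^2\geq\sum_I\big(|\xi(I)|/\sqrt\ell-4\big)_+^2\geq c\sqrt n .
\end{equation}
In the rest of the proof, $n$ is large and $\good$ holds.

(i) Let $\xt=(n^{1/4},0,\dots,0)$. By \eqref{overfit}, we may assume that all slopes exceed $2n^{1/4}$. At each iteration, $|z_1|\leq\max_i y_i-\min_i y_i\leq n^{1/4}+2\tau<\lambda_t$. By induction, $D_1x(t)=0$ for all $t$. Hence $\|\delta\|_2^2\geq\sqrt n/2$.

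(ii) One of the $T+2$ open intervals $(\tau\rho^i,\tau\rho^{i+1})$, $0\leq i\leq T+1$, contains no slope. Call it $(\alpha,\alpha\rho)$, and note that $\alpha\rho\leq\tau n^{1/5}\leq n^{1/4}$. Let $\xt=d\,\one_{(0,m]}$, with $d=\tau^2/(2\alpha)$ and $m=\lfloor\alpha^2\rho/\tau^2\rfloor\leq n/2$.

Let $x$ be a non-constant solution of \eqref{wfl} with equal weights $\lambda\notin(\alpha,\alpha\rho)$. Let $I$ be a maximal interval on which $x$ attains its maximum. By \eqref{kkt},
$$\max_i x_i\leq\big(\xt(I)+\tau\sqrt{|I|}-\lambda\big)/|I| .$$
If $\lambda\leq\alpha$, this is at most $d+\tau^2/(4\lambda)\leq3\tau^2/(4\lambda)$. If $\lambda\geq\alpha\rho$, then $\xt(I)\leq dm\leq\lambda/2$, and it is at most $\tau^2/(2\lambda)$. In the same way, $\min_i x_i\geq-\tau^2/(4\lambda)$. So the oscillation of $x$ is at most $\tau^2/\lambda$. By induction, no weight is ever reduced.

If $\lambda_T\leq\alpha$, the claim for $x(T)$ follows from \eqref{overfit}. Otherwise, the oscillation of $x(T)$ is at most $\tau^2/(\alpha\rho)\leq d/2$. Then $\delta_{i+m}-\delta_i\geq d/2$ for $1\leq i\leq m$, and $\|\delta\|_2^2\geq md^2/8\geq\tau^2\rho/64$. Algorithm \ref{alg2} returns a constant vector, so the same computation applies to it.
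\end{proof}

\section{Conclusions}
Reweighting removes the minimum length condition from the theory of the fused Lasso. With an increasing slope, $O(\log n)$ weighted problems reduce the worst-case risk from a power of $n$ to $O(\sigma^2k\log^3n)$, and to $O(\sigma^2k\log n)$ if zero weights are kept. The second bound is the rate of $\ell_0$ penalization, and it is minimax for $3\leq k\leq n^{0.99}$. We have not determined whether the two extra logarithms are necessary for Algorithm \ref{alg1}. Our proofs also need a penalty that is linear near the origin, so the unclipped weights $1/(|D_jx|+\varepsilon)$ are not covered.

\begin{thebibliography}{99}\small
\bibitem{bar18} \'A. Barbero and S. Sra. Modular proximal optimization for multidimensional total-variation regularization. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{bel21} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.
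\bibitem{bir01} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.
\bibitem{bla87} A. Blake and A. Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.
\bibitem{can08} E. J. Cand\`es, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.}, 14, 2008.
\bibitem{cha24} S. Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.
\bibitem{dal17} A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23, 2017.
\bibitem{dav01} P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.}, 29, 2001.
\bibitem{fan01} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96, 2001.
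\bibitem{fan14} J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.}, 42, 2014.
\bibitem{fan18} Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.}, 46, 2018.
\bibitem{fos18} S. M. Fosson. A biconvex analysis for Lasso $\ell_1$ reweighting. arXiv:1812.02990, 2018.
\bibitem{fri07} J. Friedman, T. Hastie, H. H\"ofling, and R. Tibshirani. Pathwise coordinate optimization. \emph{Ann. Appl. Stat.}, 1, 2007.
\bibitem{gao20} C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.}, 48, 2020.
\bibitem{gun20} A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.}, 48, 2020.
\bibitem{lin17} K. Lin, J. Sharpnack, A. Rinaldo, and R. J. Tibshirani. A sharp error analysis for the fused lasso, with application to approximate changepoint screening. \emph{NeurIPS}, 2017.
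\bibitem{loh15} P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{mey00} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28, 2000.
\bibitem{pad18} O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. \emph{J. Mach. Learn. Res.}, 18, 2018.
\bibitem{rin09} A. Rinaldo. Properties and refinements of the fused lasso. \emph{Ann. Statist.}, 37, 2009.
\bibitem{rof92} L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60, 1992.
\bibitem{spa54} E. Sparre Andersen. On the fluctuations of sums of random variables II. \emph{Math. Scand.}, 2, 1954.
\bibitem{ste81} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
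\bibitem{tib05} R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight. Sparsity and smoothness via the fused lasso. \emph{J. R. Stat. Soc. B}, 67, 2005.
\bibitem{wan14} Z. Wang, H. Liu, and T. Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.}, 42, 2014.
\bibitem{zha10} T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{zwj17} Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.
\bibitem{zou08} H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.}, 36, 2008.
\end{thebibliography}

\end{document}
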